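# The Cost of Credal Labels for Generalized Risk Minimization: A Dichotomy for Convex Classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generalized risk minimization (GRM) learns from labels that are credal sets. Campagner (ECAI 2023) bounded its generalization error by the Rademacher complexity of the hypothesis class under precise labels, plus a term that does not vanish with the sample size. In this article we ask by what factor the sample size must exceed this precise-label complexity for optimistic GRM to approach the minimum of its population objective. For convex classes, $k$ labels, the total variation loss and fixed small accuracy, we determine the worst-case factor up to powers of $\log k$. We show that: 1) it is $\Theta(\log k)$ for supersets and possibility distributions, and $O(\log^4k)$ for probability intervals; 2) it is $O(k\log k)$ for arbitrary credal sets; 3) for comparative probability assessments it is $\Omega(k/\log^2k)$ once the complexity exceeds a multiple of $\log^3k$, and $\Omega(k)$ once it exceeds a multiple of $k\log k$. The last two bounds use one fixed, calibrated credal set made of disjoint pairwise comparisons, and also hold for trade-off risk minimization. Our lower bounds concern exact GRM, not arbitrary learners.

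## 1 Introduction

In credal learning, each training instance is labeled with a closed, convex set of probability distributions. Generalized risk minimization (GRM) aggregates the losses of a prediction over this set and minimizes the resulting empirical risk. Aggregating by the minimum gives *optimistic* risk minimization (ORM). Aggregating by the midpoint of the minimum and maximum gives *trade-off* risk minimization (TRM).

Campagner [3, Theorem 2.1] bounded the generalization gap of GRM by $2\mathcal R+L(\eta+\alpha)$. Here $\mathcal R$ is the Rademacher complexity under precise labels, $L$ is a Lipschitz constant, $\eta$ is the calibration error and $\alpha$ is the expected diameter of the credal sets. The term $L\alpha$ pays for two different things. One is the bias of the population objective of GRM, which persists with infinite data. The other is the extra error in estimating that objective, which vanishes. To sharpen the bound by separating them, one must know how well precise-label complexity controls the estimation error. The same work identifies several families of credal sets as computationally tractable for ORM, so one may also ask whether these families are statistically alike.

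Earlier results do not answer these questions. Liu and Dietterich [9] analyze superset labels for deterministic classifiers through the Natarajan dimension. Wang and Chau [17] give a bound for credal supervision in terms of the complexity of the lifted loss itself. Venkatesh et al. [16] prove a lower bound on an error that more data cannot remove. Vector contraction inequalities [8, 10] handle general Lipschitz losses, at a cost polynomial in the number of labels in our setting.

The closest lower bounds come from stochastic convex optimization. There, empirical minimizers can overfit [14], even in dimension linear in the sample size [7] and even when unique [2]; see [4] for upper bounds. The hard losses of [7] are maxima of exponentially many linear functions and vary between examples. They do not distinguish among the simple families of [3].

In this work we consider $k$ labels, the total variation loss, and convex classes whose precise-label Rademacher complexity is at most $\sqrt{V/m}$ at every sample size $m$. With precise labels, $O(V)$ examples give any fixed accuracy. For $k\ge11$ and fixed $\varepsilon\le1/10$, we prove the following bounds on the worst-case number of examples that ORM needs to reach excess optimistic risk $\varepsilon$.

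| Credal sets | Lower bound | Upper bound | Range of $V$ |
|---|---|---|---|
| Supersets, possibility distributions | $\Omega(V\log k)$ | $O(V\log k)$ | $V\ge4$ |
| Probability intervals | $\Omega(V\log k)$ | $O(V\log^4k)$ | $V\ge4$ |
| Comparative, linear, lower probabilities, arbitrary | $\Omega(Vk/\log^2k)$ | $O(Vk\log k)$ | $V\ge c_0\log^3k$ |
| The same four families | $\Omega(Vk)$ | $O(Vk\log k)$ | $V\ge c_0k\log k$ |

Here $c_0$ is an absolute constant. Thus bounds on individual probabilities cost a polylogarithmic factor, whereas statements of the form "$a$ is at most as likely as $b$" are nearly as costly as arbitrary credal sets.

The polylogarithmic bounds use mixtures of hypotheses to turn overfitting on credal labels into overfitting on precise labels. For comparisons, we construct a random polytope of hypotheses for which this conversion is impossible.

## 2 Methods

Let $Y$ be a set of $k\ge2$ labels, $\Delta$ its probability simplex, and $e_y$ the point mass at $y$. Our loss is $d(p,q)=\frac12\|p-q\|_1$. It is bounded, jointly convex and 1-Lipschitz with respect to itself, as required in [3]. A *cap* is a vector $v\in[0,\infty)^Y$, and its *mass* is $\|v\|_1$. We write
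$$\operatorname{ov}(v,q)=\sum_y\min(v_y,q_y),$$
so that $d(p,q)=1-\operatorname{ov}(p,q)$ on $\Delta$.

A credal set is a nonempty, closed, convex set $C\subseteq\Delta$. It is:

- a *superset label* if $C=\{p:p(A)=1\}$ for an event $A$;
- a *possibility distribution* if $C=\{p:p(A)\le\max_{y\in A}\pi_y\text{ for all }A\neq\emptyset\}$, where $\pi\in[0,1]^Y$ has maximum 1;
- a *probability interval* if $C=\{p:l\le p\le u\}$, where $l,u\in[0,1]^Y$;
- a *comparative assessment* if it is defined by $p_a\le p_b$ for the arcs $(a,b)$ of an acyclic graph;
- a *lower probability* if it is defined by bounds on probabilities of events;
- *linear* if it is defined by finitely many linear inequalities.

Superset labels are both possibility distributions and probability intervals, and comparative assessments are linear. The definition of a possibility distribution in [3] constrains singletons only. That variant is a probability interval, so our results also cover it.

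**Proposition 2.1.** *For a probability interval,*
$$d(q,C)=\max\{\|l\|_1-\operatorname{ov}(l,q),\ 1-\operatorname{ov}(u,q)\}.$$
*For a possibility distribution, $d(q,C)=\max_{t\in[0,1]}(q(A_t)-t)$, where $A_t=\{y:\pi_y\le t\}$.*

*Proof.* For intervals, the two terms are $a=\sum_y(l_y-q_y)_+$ and $b=\sum_y(q_y-u_y)_+$, and each is a lower bound on the distance. Clip $q$ to $[l,u]$, obtaining total mass $1+a-b$. If $a\ge b$, decrease coordinates towards $l$ until the mass is 1. The resulting $p\in C$ has $\sum_y(p_y-q_y)_+=a$. The case $b\ge a$ is symmetric.

For possibility distributions, let $a$ be the stated maximum. It is a lower bound because $p(A_t)\le t$ on $C$. Remove mass $a$ from $q$ in increasing order of $\pi$, and place it on a label with $\pi_y=1$. The result $p$ has $p(A_t)=(q(A_t)-a)_+\le t$ for every $t<1$, so $p\in C$. □

Let $\mathcal H$ be a class of maps $X\to\Delta$. For real functions $f_1,\dots,f_m$ on $\mathcal H$ and independent uniform signs $\sigma_i$, put
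$$\operatorname{Rad}(f_i)=\frac1m\,\mathbb E\sup_{h\in\mathcal H}\sum_i\sigma_if_i(h).$$
Equivalently, this is the supremum of $\frac1m\sum_i\mathbb E\,\sigma_if_i(h_\sigma)$ over all maps $\sigma\mapsto h_\sigma$. It is subadditive, and is unchanged by negating the $f_i$ or adding constants to them. We use three standard facts.

- *Contraction* [13]. Composing each $f_i$ with a 1-Lipschitz function does not increase $\operatorname{Rad}$. Since $2\max(f,g)=f+g+|f-g|$, it follows that $\operatorname{Rad}(\max(f_i,g_i))\le\operatorname{Rad}(f_i)+\operatorname{Rad}(g_i)$.
- *Massart's lemma* [13]. For $K$ vectors $g$ of Euclidean norm at most $b$, we have $\mathbb E\max_g\langle\sigma,g\rangle\le b\sqrt{2\ln K}$.
- *Vector contraction* [10]. If $|f_i(h)-f_i(h')|\le\|\psi_i(h)-\psi_i(h')\|_2$ for all $h,h'$, then $m\operatorname{Rad}(f_i)\le\sqrt2\,\mathbb E\sup_h\sum_{i,c}\sigma_{ic}\psi_i(h)_c$, with independent signs $\sigma_{ic}$.

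**Definition 2.1.** *Let $R_m(\mathcal H)$ be the supremum of $\operatorname{Rad}(d(p_i,h(x_i)))$ over all $x_1,\dots,x_m\in X$ and $p_1,\dots,p_m\in\Delta$. The class has* complexity at most $V$ *if $R_m(\mathcal H)\le\sqrt{V/m}$ for every $m$.*

We write $R_m$ when the class is clear, and assume $V\ge1$. Being a worst case, $R_m$ dominates the expected Rademacher complexity in [3], for both hard and soft precise labels.

**Proposition 2.2.** *If the caps $v_i$ have mass at most 1, then $\operatorname{Rad}(\operatorname{ov}(v_i,h(x_i)))\le2R_m$. If they have mass at most $M$, the bound is $(4M+2)R_m$.*

*Proof.* Complete a cap $v$ of mass at most 1 to a distribution $p$ by adding mass at one label $y$. Then $\operatorname{ov}(v,q)-\operatorname{ov}(p,q)$ is a 1-Lipschitz function of $q_y=\operatorname{ov}(e_y,q)$. Contraction gives the first claim.

For the second, truncate the entries at 1, which does not change $\operatorname{ov}$. Group the labels consecutively, opening a new group whenever the current mass would exceed 1. Two consecutive groups have total mass greater than 1, so there are at most $2M+1$ groups. Apply the first claim to each. □

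### 2.1 Credal Learning

A distribution $\mathcal D$ generates pairs $(x,C)$, and $\mathcal D(x)\in\Delta$ denotes the true conditional label distribution. We call $\mathcal D$ *calibrated* if $\mathcal D(x)\in C$ almost surely, that is, $\eta=0$. We measure the true risk against this conditional distribution:
$$L_{\mathcal D}(h)=\mathbb E\,d(\mathcal D(x),h(x)).$$
For $\beta\in[0,1]$, the lifted loss is
$$(1-\beta)\min_{p\in C}d(p,h(x))+\beta\max_{p\in C}d(p,h(x)).$$
Its population and sample means are $L^\beta_{\mathcal D}(h)$ and $L^\beta_S(h)$. GRM minimizes $L_S^\beta$, with $\beta=0$ for ORM and $\beta=\frac12$ for TRM. As usual, we assume that minimizers exist and that the relevant suprema are measurable.

**Definition 2.2.** *For a family $\mathcal F$ of credal sets, let $N_{\mathcal F}(k,V,\varepsilon)$ be the least $m_0$ such that*
$$\mathbb E\,L^0_{\mathcal D}(\hat h)-\inf_{h\in\mathcal H}L^0_{\mathcal D}(h)\le\varepsilon$$
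*for every sample size $m\ge m_0$, every convex $\mathcal H$ of complexity at most $V$, every $\mathcal D$ with credal sets in $\mathcal F$, and every choice $\hat h$ of ORM solution.*

Let $R^{\mathcal F}_m$ be the supremum of $\operatorname{Rad}(d(h(x_i),C_i))$ over $x_i\in X$ and $C_i\in\mathcal F$. By symmetrization [13],
$$\mathbb E\,L^0_{\mathcal D}(\hat h)-\inf_hL^0_{\mathcal D}(h)\le\mathbb E\sup_h\big(L^0_{\mathcal D}(h)-L^0_S(h)\big)\le2R^{\mathcal F}_m.\tag{1}$$

### 2.2 Learning-Theoretic Upper Bounds

We begin with events. Let $E_n$ be the supremum of $\operatorname{Rad}(h(x_i)(A_i))$ over $n$ inputs $x_i$ and events $A_i$.

**Theorem 2.1.** *If $\mathcal H$ is convex and $m\le n$, then*
$$E_n\le30R_m+\frac mn\log_2k.$$
*Consequently, $N_{\mathcal F}=O(\varepsilon^{-6}V\log k)$ for supersets and possibility distributions.*

*Proof.* Fix $(x_i,A_i)_{i\le n}$ and a map $\sigma\mapsto h_\sigma$, and let $r_i=\mathbb E\,\sigma_ih_\sigma(x_i)(A_i)$. For $J\subseteq[n]$ define
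$$h^J=\mathbb E[h_\sigma\mid\sigma_J],\qquad g^J=\tfrac23h^\emptyset+\tfrac13h^J.$$
Both belong to $\mathcal H$ by convexity. Put $q_i=h^\emptyset(x_i)$, and let $v_i$ equal $2q_i$ on $A_i$ and zero elsewhere. Then
$$0\le g^J(x_i)(A_i)-\operatorname{ov}(v_i,g^J(x_i))\le\tfrac13\tau_{iJ},\qquad \tau_{iJ}=\sum_y\big(h^J(x_i)_y-4q_{iy}\big)_+.$$
For $i\in J$ we have $\mathbb E\,\sigma_ig^J(x_i)(A_i)=r_i/3$. The caps have mass at most 2, so for $|J|=m$ Proposition 2.2 gives
$$\frac1m\sum_{i\in J}(r_i-\mathbb E\tau_{iJ})\le30R_m.\tag{2}$$

Now $h^{\{i\}}(x_i)\le2q_i$ coordinatewise, and $(t-2)_+\ln2\le t\ln t-t+1$ for $t\ge0$. Hence $\tau_{iJ}$ is at most $\mathrm{KL}(h^J(x_i)\,\|\,h^{\{i\}}(x_i))$, measured in bits. If $W_i$ is a label drawn from $h_\sigma(x_i)$, this yields
$$\mathbb E\tau_{iJ}\le I(W_i;\sigma_{J\setminus\{i\}}\mid\sigma_i).$$
Han's inequality [5] states that a uniformly chosen set of $a$ out of $b$ variables has, on average, at least $a/b$ of their joint entropy. Apply it conditionally on $(W_i,\sigma_i)$. As the signs are independent, the mutual information above, averaged over $J\ni i$, is at most $\frac{m-1}{n-1}\log_2k\le\frac mn\log_2k$. (It is zero when $m=1$.) Averaging (2) over $J$ proves the first claim.

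For possibility distributions, round $t$ in Proposition 2.1 up to a multiple of $1/b$. This changes the loss by at most $1/b$, so $R_n^{\mathcal F}\le1/b+(b+1)E_n$. Take $b=\lceil4/\varepsilon\rceil$, take $m$ of order $V/\varepsilon^4$ and $n$ at least of order $m\varepsilon^{-2}\log k$, and apply (1). □

Probability intervals need a different argument. Their loss involves $\operatorname{ov}(u,\cdot)$ for caps of mass up to $k$. This function is nonlinear, so averaging hypotheses can destroy its correlation with the signs. We therefore average a controlled number $t$ of hypotheses and divide the cap by $t$. We draw these hypotheses using the noise operator, as in the theory of $K$-convexity [12].

**Theorem 2.2.** *Let $\mathcal H$ be convex, $0<\theta\le\frac12$ and $\Lambda=\log_2(k/\theta)$. For all inputs $x_i$ and caps $u_i\in[0,1]^Y$,*
$$\operatorname{Rad}(\operatorname{ov}(u_i,h(x_i)))\le3\theta\sqrt\Lambda+9\Lambda^{3/2}R_m/\theta.$$
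*Consequently, $N_{\mathcal F}=O(\varepsilon^{-4}V\log^4(k/\varepsilon))$ for probability intervals.*

*Proof.* Fix $\sigma\mapsto h_\sigma$. For pairs $(i,y)$ with $u_{iy}>0$, put
$$f_{iy}(\sigma)=\min\{h_\sigma(x_i)_y/u_{iy},\,1\},\qquad\mu_{iy}=\mathbb Ef_{iy}.$$
Then $\sum_yu_{iy}\mu_{iy}\le1$, and we must bound $G=\frac1m\sum_{i,y}u_{iy}\mathbb E\,\sigma_if_{iy}$. The pairs with $\mu_{iy}<\theta/k$ contribute at most $\theta$, and we discard them.

For each remaining pair, let $t_{iy}$ be the largest power of two not exceeding $\max(1,\theta/\mu_{iy})$. There are at most $1+\log_2k\le\Lambda$ possible values, and
$$(t_{iy}-1)\mu_{iy}\le\theta,\qquad 1/t_{iy}\le2\mu_{iy}/\theta.\tag{3}$$
Let $v_i^t$ have entry $u_{iy}/t$ where $t_{iy}=t$, and zero elsewhere. By (3), its mass is at most $2/\theta$.

Set $\rho=\Lambda^{-1/2}$. Given $\sigma$, draw $\sigma^1,\dots,\sigma^t$ independently, each by flipping the coordinates of $\sigma$ independently with probability $(1-\rho)/2$. The mixture $g^t=\frac1t\sum_ah_{\sigma^a}$ belongs to $\mathcal H$, so Proposition 2.2 gives
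$$\frac1m\sum_i\mathbb E\,\sigma_i\operatorname{ov}(v_i^t,g^t(x_i))\le9R_m/\theta.\tag{4}$$

Fix a pair with $t_{iy}=t$, drop its indices, and let $F(\sigma)=\mathbb E[f(\sigma^1)\mid\sigma]$. The pair contributes
$$\omega=\frac ut\min\Big(\sum_af(\sigma^a),1\Big)$$
to the overlap in (4). For numbers $b_a\in[0,1]$,
$$\sum_ab_a-\sum_{a<a'}b_ab_{a'}\le1-\prod_a(1-b_a)\le\min\Big(\sum_ab_a,1\Big).$$
By conditional independence,
$$0\le uF-\mathbb E[\omega\mid\sigma]\le u(t-1)F^2/2.$$
Bonami's inequality [1] states that $\|F\|_2\le\|f\|_{1+\rho^2}$. Since $0\le f\le1$ and $\mu\ge\theta/k$,
$$\mathbb EF^2\le\mu^{2/(1+\rho^2)}\le\mu^2(k/\theta)^{2\rho^2}=4\mu^2.$$
Also $\mathbb E\,\sigma_iF=\rho\,\mathbb E\,\sigma_if$. Together with (3), this gives
$$\mathbb E\,\sigma_i\omega\ge\rho u\,\mathbb E\,\sigma_if-2\theta u\mu.$$
Sum over the pairs and use (4) for each $t$. We obtain $\rho(G-\theta)\le2\theta+9\Lambda R_m/\theta$, which proves the first claim.

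By Proposition 2.1, $R_m^{\mathcal F}$ is at most twice the stated bound. Take $\theta$ to be a small multiple of $\varepsilon/\sqrt{\log(k/\varepsilon)}$ and apply (1). □

The next bound requires no structure of the credal sets, and no convexity of the class.

**Theorem 2.3.** *Let $\mathcal H$ have complexity at most $V$, and let $J=\lceil\log_2k\rceil$. If $f_1,\dots,f_m$ are 1-Lipschitz on $(\Delta,d)$, then*
$$\operatorname{Rad}(f_i(h(x_i)))\le13\sqrt{Vk(J+1)/m}.$$
*This applies to the lifted loss for every $\beta$. In particular, $N_{\mathcal F}=O(\varepsilon^{-2}Vk\log k)$ for every family $\mathcal F$.*

*Proof.* Define $\psi(q)_{yj}=2^{j/2}\min(q_y,2^{-j})$ for $0\le j\le J$. Given $q,q'$, let $j(y)\le J$ be the largest index with $2^{-j(y)}\ge\max(q_y,q'_y)$. Then $2^{-j(y)}\le2(q_y+q'_y)+1/k$, so these numbers sum to at most 5. Cauchy–Schwarz gives $d(q,q')\le\frac{\sqrt5}2\|\psi(q)-\psi(q')\|_2$. By vector contraction,
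$$m\operatorname{Rad}(f_i(h(x_i)))\le\tfrac{\sqrt{10}}2\,\mathbb E\sup_h\sum_{i,y,j}\sigma_{iyj}\psi(h(x_i))_{yj}.$$

For each $j$, partition $Y$ into at most $2k2^{-j}$ groups of size at most $2^j$. For each $i$, $j$ and group, multiply the signs in that group by a new independent sign. This preserves their law. Conditionally on the old signs, each group contributes its new sign times
$$2^{j/2}\big(\operatorname{ov}(v^+,h(x_i))-\operatorname{ov}(v^-,h(x_i))\big),$$
where $v^+$ and $v^-$ have mass at most 1. We bound the two parts separately.

A sum of $2^{j+1}$ independent signs has mean absolute value at least $2^{j/2}$ [15]. By Jensen's inequality and contraction, replacing each weighted sign by such a sum can only increase the expected supremum. Each part then becomes an unweighted Rademacher sum with at most $4mk(J+1)$ terms. By Proposition 2.2, each is at most $4\sqrt{Vmk(J+1)}$. The resulting constant is $4\sqrt{10}<13$. □

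### 2.3 Learning-Theoretic Lower Bounds

The loss against a precise label is a sum of functions of single coordinates, whereas a comparison involves two coordinates jointly. We will build hypotheses from two random halves, which agree on a chosen set of inputs and disagree elsewhere. Comparisons detect this set, while each half alone is uniformly random.

The difficulty is that Definition 2.1 lets the precise labels depend on the random class, and that we must control its entire convex hull. The following lemma handles both. It says that, on a random polytope, contraction remains valid when a whole block of coordinates shares one sign.

**Lemma 2.1.** *Let $s\ge2$ be a power of two and $n\ge s\ln s$. Let $Z_{Txj}$ be independent uniform signs, for $T\subseteq[n]$, $x\in[n]$ and $j\in[s]$. For a probability vector $\lambda$ on the sets $T$, put $z_{xj}(\lambda)=\sum_T\lambda_TZ_{Txj}$. With probability greater than $1/2$, all functions $\phi_{xj}:[-1,1]\to\mathbb R$ with Lipschitz constants $L_{xj}$ satisfy*
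$$\mathbb E_\sigma\sup_\lambda\sum_x\sigma_x\sum_j\phi_{xj}(z_{xj}(\lambda))\le\kappa\Big(n\sum_{x,j}L_{xj}^2\Big)^{1/2},$$
*where $\kappa=42\log_2s$. If $n\ge s^2\ln s$, one may take $\kappa=13$.*

*Proof.* Normalize so that $\phi_{xj}(0)=0$ and $\sum L_{xj}^2\le n$. Then $\sum L_{xj}\le n\sqrt s$, and the required bound is $\kappa n$. Write $G(\lambda)_x=\sum_j\phi_{xj}(z_{xj}(\lambda))$, so that $\|G(\lambda)\|_2\le\sqrt{ns}$.

*Step 1: reduction to finitely many systems $\phi$.* Record the integers $\lfloor4s\phi_{xj}(a/s)\rfloor$ for $a=-s,\dots,s$. They are determined by $2ns^2$ consecutive differences, whose absolute values sum to at most
$$\sum_{x,j}2s(4L_{xj}+1)\le10ns^2.$$
There are at most $2^{2b+B}$ vectors in $\mathbb Z^b$ of $\ell_1$ norm at most $B$. So there are at most $2^{14ns^2}\le e^{10ns^2}$ records.

Two normalized systems with the same record satisfy
$$\sum_{x,j}\|\phi_{xj}-\phi'_{xj}\|_\infty\le n/4+n/\sqrt s\le n.$$
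Choose one normalized representative of each record. At an additive cost of $n$, it suffices to treat these representatives.

*Step 2: a concentration event.* Let $r=24s^2$. Call $\lambda$ a *$t$-mixture* if $t\lambda$ is integral. A *configuration* consists of a representative $\phi$, sign vectors $\xi^1,\dots,\xi^r\in\{\pm1\}^n$, and $t$-mixtures $\lambda^1,\dots,\lambda^r$, for some $t\le s$, of the following form:

- all the mixtures give the same weights to a common *core* of sets $T$;
- outside the core, $\lambda^\nu$ gives weights $w_1\ge\dots\ge w_u>0$ to sets $T_{\nu1},\dots,T_{\nu u}$;
- the weights $w_l$ do not depend on $\nu$, and all the sets $T_{\nu l}$ are distinct.

Fix a configuration. Let $M_l$ be the expectation of $\sum_\nu\langle\xi^\nu,G(\lambda^\nu)\rangle$ conditional on the arrays $Z_T$ of the core and of the sets $T_{\nu i}$ with $i\le l$.

Each summand $\phi_{xj}(z_{xj}(\lambda^\nu))$ involves exactly one sign revealed at step $l$. Thus $M_l-M_{l-1}$ is a linear combination of the fresh signs $Z_{T_{\nu l}xj}$. Its coefficients are determined by the past and are bounded by $w_lL_{xj}$. By the Azuma–Hoeffding inequality,
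$$P_l=\sum_{i\le l}\frac{M_i-M_{i-1}}{w_i}\qquad\text{satisfies}\qquad\Pr(P_l>3rln)\le e^{-9rln/2}.$$

The variable $P_l$ does not depend on the identities of the sets $T_{\nu i}$ with $i>l$, because their arrays have been integrated out. It is therefore determined by:

- the representative, with at most $e^{10ns^2}$ choices;
- the number $t$ and the lists of weights, with at most $s^22^s\le e^{3s}$ choices;
- the core sets, with at most $2^{ns}$ choices;
- the sign vectors and the sets $T_{\nu i}$ with $i\le l$, with at most $2^{rn+rln}$ choices.

The first three counts multiply to at most $e^{12ns^2}=e^{rn/2}$, so the total is at most $e^{2rln}$. Since $\sum_{l\ge1}e^{-5rln/2}<1/2$, with probability greater than $1/2$ we have $P_l\le3rln$ for all configurations and all $l$. Assume this event from now on.

Summation by parts, with $w_{u+1}=0$, gives
$$M_u-M_0=\sum_l(w_l-w_{l+1})P_l\le3rn\sum_lw_l\le3rn.$$
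All the vectors $G(\lambda^\nu)$ have the same conditional mean $b$ given the core. Choosing $\xi^\nu$ to be the signs of $G(\lambda^\nu)-b$, we find
$$\sum_\nu\|G(\lambda^\nu)-b\|_1\le3rn.$$
In particular, in any configuration two of the vectors $G(\lambda^\nu)$ are within $\ell_1$ distance $6n$.

*Step 3: small covers.* Fix a representative and $t\le s$. Suppose that more than $2^tt!(rt^2)^t$ $t$-mixtures have images under $G$ at pairwise $\ell_1$ distance greater than $6n$. Then more than $t!(rt^2)^t$ of them have the same multiset of positive weights. Encode each of these by its set of pairs $(T,\lambda_T)$ with $\lambda_T>0$.

The sunflower lemma [6] states that a family of more than $a!(b-1)^a$ sets of size $a$ contains $b$ sets whose pairwise intersections all coincide. It gives $rt^2$ mixtures with a common core of pairs and disjoint remainders.

A set $T$ occurs in at most $t$ remainders, once for each possible weight. Hence each remainder shares a set $T$ with at most $t(t-1)$ others, and we can greedily keep $r$ remainders that share none. These mixtures have the form required in Step 2, a contradiction.

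A maximal separated set $\mathcal N_t$ of images of $t$-mixtures is therefore an $\ell_1$ cover of these images, of radius $6n$, and
$$|\mathcal N_t|\le(2rt^3)^t\le s^{11t}.$$

For general $\lambda$ we use Maurey's sampling argument [11]. The empirical distribution $\lambda'$ of $t$ draws from $\lambda$ satisfies $\mathbb E(z_{xj}(\lambda')-z_{xj}(\lambda))^2\le1/t$. By Cauchy–Schwarz, $\mathbb E\|G(\lambda')-G(\lambda)\|_2^2\le ns/t$. Writing $B_1,B_2$ for the $\ell_1$ and $\ell_2$ unit balls, we conclude that
$$G(\lambda)\in g_t+\sqrt{ns/t}\,B_2+6nB_1\quad\text{for some }g_t\in\mathcal N_t.\tag{5}$$

*Step 4: the Rademacher average.* For $t=s$, the error in (5) has $\ell_1$ norm at most $7n$. Including the cost of Step 1, Massart's lemma bounds the average by
$$8n+\sqrt{ns}\sqrt{22s\ln s}.$$
This is at most $13n$ when $n\ge s^2\ln s$.

For $n\ge s\ln s$, telescope $g_s$ along $g_1,g_2,g_4,\dots$. The term $g_1$ contributes at most $\sqrt{22ns\ln s}\le5n$. There are at most $s^{33t}$ differences $g_{2t}-g_t$ that occur, and each lies in $2\sqrt{ns/t}\,B_2+12nB_1$. Fix one such decomposition of each. Massart's lemma bounds the contribution of this level by $2\sqrt{66ns\ln s}+12n\le29n$. The total is at most $13n+29n\log_2s\le42n\log_2s$. □

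We can now construct the learning problems.

**Theorem 2.4.** *There are absolute constants $c_0,c_1>0$ with the following property. Let $k\ge11$, and consider one of these cases:*

- *(a) supersets, with $V\ge4$ and $n_0=c_1V\log k$;*
- *(b) comparative assessments or lower probabilities, with $V\ge c_0\log^3k$ and $n_0=c_1Vk/\log^2k$;*
- *(c) comparative assessments or lower probabilities, with $V\ge c_0k\log k$ and $n_0=c_1Vk$.*

*Then there exist an integer $n\ge\max(2,n_0)$, a convex class $\mathcal H$ of complexity at most $V$, and a calibrated $\mathcal D$ with credal sets in that family, such that for every $\beta<1$:*

1. *$L^\beta_{\mathcal D}$ has a unique minimizer $h^*$, and $L_{\mathcal D}(h^*)\le1/(50n)$.*
2. *On every sample of size $1\le m\le n/2$, GRM has a unique solution $\hat h$. It satisfies $L_S^0(\hat h)\le1/(50n)$, but*
$$L^0_{\mathcal D}(\hat h)-L^0_{\mathcal D}(h^*)>\tfrac1{10},\qquad L_{\mathcal D}(\hat h)-L_{\mathcal D}(h^*)>\tfrac1{10}.$$

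*In cases (b) and (c), all examples have the same credal set.*

*Proof.* The input space $X$ has $n$ points. We use a set $Y_0$ of main labels and three extra labels $*,\bullet,\circ$. Any remaining labels are never predicted.

For $T\subseteq X$ and $x\in X$ we will define a distribution $q_{Tx}$ on $Y_0$. Put $\delta=1/(50n)$ and
$$h_T(x)=(1-\delta)q_{Tx}+\delta\big(\mu_{Tx}e_*+(1-\mu_{Tx})e_\bullet\big),\qquad\mu_{Tx}=\frac12\Big(\mathbf 1[x\notin T]+\frac{|T|}{2n}\Big).$$
Let $\mathcal H$ be the convex hull of the $h_T$, and write $h_\lambda$, $q_{\lambda x}$ and $\mu_{\lambda x}$ for mixtures. We will also define credal sets $C_x$ and a constant $\gamma\in\{\frac12,1\}$ with three properties:

- **(P1)** $e_\circ\in C_x$, and $d(h(x),C_x)\ge\gamma h(x)_*$ for all $h\in\mathcal H$.
- **(P2)** If $x\in T$, then $q_{Tx}\in C_x$ and $d(h_T(x),C_x)=\gamma h_T(x)_*$. Otherwise, $d(h_T(x),C_x)\ge(1-\delta)/4$.
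- **(P3)** For every $m$ and all precise examples $(x_i,p_i)_{i\le m}$,
$$\mathbb E\sup_\lambda\sum_i\sigma_i\operatorname{ov}(p_i,(1-\delta)q_{\lambda x_i})\le\tfrac12\sqrt{Vm}.$$

*The properties imply the theorem.* The contribution of the extra labels to $\operatorname{ov}(p_i,h_\lambda(x_i))$ is a $\delta$-Lipschitz function of $\mu_{\lambda x_i}\in[0,1]$. Let $m_x$ count the examples with input $x$. By contraction, the Rademacher sum of this contribution is at most $\delta\sum_x\sqrt{m_x}\le\delta\sqrt{nm}$. Together with (P3), this shows that $\mathcal H$ has complexity at most $V$.

Draw $x$ uniformly, label it by $C_x$, and let $\mathcal D(x)=q_{Xx}$. This is calibrated by (P2). Since $e_\circ\in C_x$ and no hypothesis predicts $\circ$, the maximum loss is always 1. Thus all $\beta<1$ have the same minimizers as $\beta=0$.

Let $w$ be either the uniform distribution on $X$ or the empirical distribution of at most $n/2$ inputs. By (P1),
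$$\sum_xw_x\,d(h_\lambda(x),C_x)\ge\frac{\gamma\delta}2\sum_T\lambda_T\Big(\sum_{x\notin T}w_x+\frac{|T|}{2n}\Big).$$
Every positive $w_x$ exceeds $1/(2n)$, so the bracket is uniquely minimized at $T=\operatorname{supp}w$. By (P2), equality holds for this $h_T$. Hence $h^*=h_X$, and $\hat h=h_T$ where $T$ is the set of observed inputs.

Both population risks of $h_X$ are at most $\delta$, and so is $L_S^0(\hat h)$. At least half of the inputs are unobserved, so
$$L_{\mathcal D}(\hat h)\ge L^0_{\mathcal D}(\hat h)\ge(1-\delta)/8>\tfrac1{10}+\delta.$$

*Construction for (a).* Let $B=\lfloor V/4\rfloor$, $a=\lfloor\log_2(k-3)\rfloor$ and $X=[B]\times[a]$. Let $Y_0$ consist of the subsets of $[a]$. For $x=(b,j)$, let $q_{Tx}$ be the point mass at $\{j':(b,j')\in T\}$. Let $C_x$ be the superset label of
$$\{U\in Y_0:j\in U\}\cup\{\bullet,\circ\}.$$
Properties (P1) and (P2) hold with $\gamma=1$.

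For (P3), associate with a cap $v$ the indicator of $\{(y,t):0\le t<v_y\}$ in $L^2(Y\times\mathbb R)$. Then $\operatorname{ov}$ is the inner product of these indicators, and the squared norm is the mass. Within each of the $B$ blocks, $q_{\lambda x}$ does not depend on $x$. By Cauchy–Schwarz, a block with $m_b$ examples contributes at most $\sqrt{m_b}$. The total is at most $\sqrt{Bm}\le\frac12\sqrt{Vm}$.

*Construction for (b) and (c).* Let $s$ be the largest power of two with $4s+3\le k$. Let
$$n=\lfloor Vs/(16\kappa^2)\rfloor,$$
with $\kappa=42\log_2s$ in case (b) and $\kappa=13$ in case (c). For large enough $c_0$, the corresponding hypothesis of Lemma 2.1 holds.

Draw an array $Z^0$ as in that lemma. Let $Z^1_{Txj}$ equal $Z^0_{Txj}$ if $x\in T$, and $-Z^0_{Txj}$ otherwise. Each array is uniformly distributed, so we can fix an outcome in which both satisfy the lemma. On $Y_0=[s]\times\{0,1\}\times\{\pm1\}$ put
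$$q_{Tx}(j,b,\tau)=\frac{1+\tau Z^b_{Txj}}{4s}.$$

The comparative assessment is
$$C=\{p:\ p(j,0,\tau)\le p(j,1,\tau)\text{ for all }j,\tau;\ \ p_*\le p_\circ\}.$$
The comparisons are disjoint, so the distance to $C$ is at least half the sum of their violations. This gives (P1) with $\gamma=\frac12$. If $x\in T$, the two halves agree, and moving half the mass of $*$ to $\circ$ takes $h_T(x)$ into $C$. If $x\notin T$, the violations sum to at least $(1-\delta)/2$. This gives (P2).

The lower probability is
$$C=\{p:\ p(j,0,\tau)+p(j,1,-\tau)\le\tfrac1{2s}\text{ for all }j,\tau;\ \ p_*=0\}.$$
Here (P1) holds with $\gamma=1$. If $x\in T$, moving the mass of $*$ to $\bullet$ takes $h_T(x)$ into $C$. If $x\notin T$, some $s$ of the pairs carry total mass $1-\delta$, while $C$ allows them at most $1/2$. This gives (P2).

It remains to check (P3). Its sum splits as $\sum_{b\in\{0,1\}}\sum_{x,j}\phi^b_{xj}(z^b_{xj}(\lambda))$, where
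$$\phi^b_{xj}(z)=\sum_{\tau=\pm1}\ \sum_{i:x_i=x}\sigma_i\min\Big\{p_i(j,b,\tau),\frac{(1-\delta)(1+\tau z)}{4s}\Big\}.$$
For each $\tau$, order the examples by decreasing $p_i(j,b,\tau)$. The derivative of the inner sum is then $\pm(1-\delta)/(4s)$ times a partial sum of the signs. By Doob's inequality, the largest squared partial sum has expectation at most $4m_x$. Consequently,
$$\mathbb E\operatorname{Lip}(\phi^b_{xj})^2\le m_x/s^2,\qquad\sum_{x,j}\mathbb E\operatorname{Lip}(\phi^b_{xj})^2\le m/s.$$
Multiply all signs belonging to an input $x$ by a new independent sign, which preserves their law. Condition on the old signs and apply Lemma 2.1 to each half $b$. By Jensen's inequality, the expected supremum is at most $2\kappa\sqrt{nm/s}\le\frac12\sqrt{Vm}$. □

**Corollary 2.1.** *For $k\ge11$ and fixed $\varepsilon\le1/10$, the bounds in the table of Section 1 hold for $N_{\mathcal F}(k,V,\varepsilon)$ in the stated ranges of $V$.*

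*Proof.* The upper bounds are Theorems 2.1–2.3. Theorem 2.4 gives $N_{\mathcal F}>\lfloor n/2\rfloor$, and lower bounds pass to larger families. □

These results show how far the bound $2\mathcal R+L(\eta+\alpha)$ can be sharpened. Take case (c) with $m=\lfloor n/2\rfloor$. Then $\eta=0$ and $R_m=O(k^{-1/2})$, and the population solution of ORM is almost exactly correct. Nevertheless, the true risk of ORM exceeds its empirical risk by more than $1/10$ on every sample.

So the ambiguity term cannot be replaced by the error of the population solution unless the Rademacher term is multiplied by $\Omega(\sqrt k)$. Conversely, by Theorem 2.3, the estimation error is always $O(\sqrt{k\log k})$ times $\sqrt{V/m}$. Using TRM does not help on these problems, because the maximum loss is constant and TRM returns the same hypothesis as ORM.

## 3 Conclusion

In this article we measured the cost of credal labels for ORM against the precise-label complexity of a convex class, under the total variation loss and at fixed accuracy. The families considered in [3] fall into two groups. Possibility distributions and probability intervals cost a polylogarithmic factor in the number of labels. Comparative assessments, linear credal sets and lower probabilities cost a nearly linear factor in the worst case, already for classes of polylogarithmic complexity.

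We leave three problems open: 1) to determine the exact power of $\log k$ for probability intervals, and to close the remaining logarithmic gaps for comparisons; 2) to find the optimal dependence on $\varepsilon$ in Theorems 2.1 and 2.2, which we did not attempt; 3) to decide whether the polylogarithmic bounds extend to pessimistic and trade-off risk minimization, and to other losses.
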